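# CHAINS OF MAYER FIELDS IN THE PROBLEM OF BOLZA WITH FIXED LIMITS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The classical sufficiency theorems for the problem of Bolza assume that one set of multipliers makes the second variation positive, and they are proved with Mayer fields⁽¹⁾. McShane found that a minimizing curve whose order of abnormality is 2 may possess no such multipliers⁽²⁾. He then showed that it suffices to have, for each variation, *some* set of multipliers which satisfies the strengthened Clebsch condition and makes the second variation positive on that variation⁽³⁾. His proof is indirect. He regarded this as unavoidable, since multipliers that change with the variation furnish no accessory problem from which to build a field. The later extensions of his theorem also rest on expansions and estimates⁽⁴⁾, while the Hamiltonian form of the field method starts from a single set of multipliers⁽⁵⁾.

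We ask whether McShane's hypothesis can nevertheless be expressed in terms of Mayer fields, and if so, how far one must depart from a single field. For non-parametric problems with fixed limits of integration we obtain three answers, none of which assumes normality.

First, the hypothesis is *equivalent* to the existence of a finite system of classical Mayer fields, which we call a chain. The interval is divided into sections. Over each section the Hilbert integrals of finitely many fields are combined by taking maxima and minima, and the resulting function can only drop in passing from one section to the next. This gives an exact Weierstrass formula, in which the multipliers are selected by the point that the comparison curve has reached.

Second, the maxima and minima cannot be replaced by an analytic function. Suppose that the problem and the extremal are analytic, that some multipliers have $\lambda^0=1$, and that no nonzero multipliers satisfy Jacobi's condition. Then every smooth solution of the Hamilton–Jacobi inequality that vanishes along the extremal vanishes there to infinite order. This holds even if the solution depends nonlinearly on the value of the integral and jumps at finitely many values of $x$.

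Third, the number of sections has no bound, even among analytic problems with five dependent variables and order of abnormality 2.

The closest earlier work concerns generalizations of fields. Clarke and Vinter obtain a Lipschitzian solution of the Hamilton–Jacobi equation under a calmness hypothesis, and Vinter approximates the minimum of a relaxed problem by smooth subsolutions⁽⁶⁾. Neither construction produces a finite system of fields. Milyutin, Dykhta and their collaborators prove minima by means of families of functions that are monotone along admissible curves⁽⁷⁾, and the notion of a chain is indebted to that idea. Our second result shows that finite analytic families, each member monotone over the whole interval, cannot reach McShane's theorem. Maxima and minima of quadratic forms are familiar as Lyapunov functions for switched systems⁽⁸⁾. To our knowledge the three results above are new. The minimum property which follows from the first is, of course, McShane's.

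> ⁽¹⁾ M. R. Hestenes, Trans. Amer. Math. Soc., vol. 36 (1934), pp. 793–818; G. A. Bliss, *Lectures on the Calculus of Variations*, Chicago, 1946.
>
> ⁽²⁾ E. J. McShane, Amer. J. Math., vol. 63 (1941), pp. 516–530.
>
> ⁽³⁾ E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Trans. Amer. Math. Soc., vol. 52 (1942), pp. 344–379.
>
> ⁽⁴⁾ M. R. Hestenes, *An indirect sufficiency proof for the problem of Bolza in nonparametric form*, ibid., vol. 62 (1947), pp. 509–535; E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, Russian Math. Surveys, vol. 33, no. 6 (1978), pp. 97–168; N. P. Osmolovskii, *Second-order sufficient conditions for an extremum in optimal control*, Control and Cybernetics, vol. 31 (2002).
>
> ⁽⁵⁾ See G. Stefani and P. Zezza, arXiv:1507.03794.
>
> ⁽⁶⁾ F. H. Clarke and R. B. Vinter, SIAM J. Control Optim., vol. 21 (1983), pp. 856–870; R. B. Vinter, ibid., vol. 31 (1993), pp. 518–538.
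>
> ⁽⁷⁾ A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Providence, 1998; V. A. Dykhta, Trudy Inst. Mat. Mekh. UrO RAN, vol. 16, no. 5 (2010), pp. 66–75; V. A. Dykhta and S. P. Sorokin, Autom. Remote Control, vol. 72 (2011), pp. 1808–1821. Functions which jump at finitely many values of $x$ also occur in this theory and in Krotov's.
>
> ⁽⁸⁾ M. Della Rossa, A. Tanwani and L. Zaccarian, *Max–min Lyapunov functions for switched systems and related differential inclusions*, Automatica, vol. 120 (2020).

**2. Statement of the problem.** A curve $z(x)=(z^1,\dots,z^n)$, $a\le x\le b$, is *admissible* with parameters $\alpha_1,\alpha_2$ if it is absolutely continuous and satisfies

$$\phi^\beta(x,z,z')=0\quad\text{almost everywhere}\qquad(\beta=1,\dots,m<n),\tag{2.1}$$

$$z(a)=T^1(\alpha_1),\qquad z(b)=T^2(\alpha_2).\tag{2.2}$$

The functional to be minimized is

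$$J=\theta(\alpha_1)+\int_a^b f(x,z,z')\,dx .$$

The functions $f(x,z,r)$, $\phi^\beta(x,z,r)$, $\theta$, $T^1$, $T^2$ are of class $C^2$. We study an admissible curve $E$ of class $C^2$ along which $\phi_r$ has rank $m$, and at whose parameters the differentials $dT^1$, $dT^2$ are injective. Either of the vectors $\alpha_s$ may be absent, the corresponding end then being fixed.

McShane uses one vector $\alpha$ for both ends and does not assume injectivity. When its limits are fixed, his problem takes our form if the components of $\alpha$ are adjoined to $z$ and subjected to the equations $\alpha'=0$. The new multipliers are constants, determined by transversality, and neither the Clebsch condition nor the second variation is altered.

By subtracting functions of $x$ from $z$ and $f$, and constants from $\alpha_s$ and $\theta$, we arrange that $E$ is $z\equiv0$ with $\alpha_s=0$, and that $f(x,0,0)=\theta(0)=0$. This preserves the continuity of $f$, $\phi$ and their first and second derivatives in $(z,r)$, which is all the smoothness we use outside §9.

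Near $E$ the equations $\phi=0$ are equivalent to

$$r=\psi(x,z,v),\qquad v\in\mathbb R^{n-m},\qquad\psi(x,0,0)=0,\tag{2.3}$$

where $\psi$ is as smooth as $\phi$. For $v$ we take the coordinates of the orthogonal projection of $r$ on the null space of $\phi_r(x,0,0)$, in a continuous orthonormal frame. The frame is taken analytic when $\phi$ is analytic.

Put $F=\lambda^0f+\sum\lambda^\beta\phi^\beta$. A *multiplier* is a set $\lambda=(\lambda^0,\lambda^1(x),\dots,\lambda^m(x))$, with $\lambda^0$ constant and the $\lambda^\beta$ continuous, which satisfies the Euler equations

$$p=F_r,\qquad p'=F_z\qquad\text{along }E .$$

A multiplier is determined by $\lambda^0$ and $p(a)$, so the multipliers form a space of finite dimension. We call $\lambda$ *regular* if it has the following three properties.

1. $\lambda^0\ge0$.
2. The functions $\lambda^0\theta-p(a)\cdot T^1$ and $p(b)\cdot T^2$ are stationary at $0$ (transversality).
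3. Along $E$ the form $F_{rr}$ is positive definite on the null space of $\phi_r$ (the strengthened Clebsch condition).

The *order of abnormality* is the dimension of the space of multipliers which have $\lambda^0=0$ and property 2.

Let $H$ be the Hilbert space of absolutely continuous functions $\eta(x)\in\mathbb R^n$ for which $\|\eta\|^2=|\eta(a)|^2+\int_a^b|\eta'|^2dx$ is finite. An *admissible variation* is an $\eta\in H$ such that

$$\Phi(x,\eta,\eta')\equiv\phi_z\eta+\phi_r\eta'=0,\qquad\eta(a)=dT^1u_1,\qquad\eta(b)=dT^2u_2$$

for some $u_1,u_2$. We write $Q[y]$ for the value of a quadratic form $Q$ at $y$. The second variation is

$$J_2(\eta,\lambda)=b^1[u_1]+b^2[u_2]+\int_a^b2\omega(x,\eta,\eta')\,dx,$$

where $b^1,b^2$ are the second differentials of the functions in property 2, and $2\omega$ is the second differential of $F$ in $(z,r)$ along $E$. McShane's hypothesis is the following.

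(M) *For every admissible variation $\eta\ne0$ there is a regular multiplier $\lambda$ with $J_2(\eta,\lambda)>0$.*

Since $m<n$, nonzero admissible variations exist. Hence (M) implies that there are regular multipliers.

Let $\kappa=1$ if some regular multiplier has $\lambda^0>0$, and let $\kappa=0$ otherwise. Let $\Lambda$ be the convex set of regular multipliers with $\lambda^0=\kappa$. The multiplier in (M) can always be taken in $\Lambda$. Indeed, when $\kappa=1$ we may add to it a small positive multiple of a member of $\Lambda$ and then normalize.

**3. Statement of the theorems.** Let $I$ be a closed subinterval of $[a,b]$ and let $\lambda\in\Lambda$. A *field over $I$ belonging to $\lambda$* consists of a function $W(x,z)$ of class $C^1$, slopes $P(x,z)$ and multipliers $l(x,z)$ with $l^0=\kappa$, all defined for $x\in I$ and small $|z|$. We require that $W_z,P,l$ and their $z$-derivatives be continuous, and that

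$$\phi(x,z,P)=0,\qquad W_z=F_r(x,z,P,l),\qquad W_x=F(x,z,P,l)-P\cdot W_z,$$

$$W(x,0)=0,\qquad P(x,0)=0,\qquad l(x,0)=\lambda(x).$$

This is a Mayer field in the classical sense. It contains the part of $E$ over $I$, and $W$ is its Hilbert integral.

A *chain* consists of a subdivision $a=x_0<\dots<x_N=b$ and, over each *section* $I_k=[x_{k-1},x_k]$, a function

$$W_k=\min_g\max_hW_k^{gh}$$

formed from finitely many fields over $I_k$. These fields may belong to different members of $\Lambda$. For some $\epsilon>0$ and all small $\alpha_1,\alpha_2,z$ we require

$$W_1(a,T^1(\alpha_1))\le\kappa\theta(\alpha_1)-\epsilon|\alpha_1|^2,\tag{3.1}$$

$$W_{k+1}(x_k,z)\le W_k(x_k,z)-\epsilon|z|^2\qquad(0<k<N),\tag{3.2}$$

$$W_N(b,T^2(\alpha_2))\ge\epsilon|\alpha_2|^2.\tag{3.3}$$

**THEOREM I.** *Under the assumptions of §2, condition* (M) *holds if and only if there is a chain.*

For the next theorem let $c$ be a real variable, representing the integral of $f$. Consider functions $S(x,z,c)$ defined for $a\le x\le b$ and small $(z,c)$. We suppose that, for some subdivision, $S$ agrees with a function of class $C^\infty$ on each of the intervals $[x_{k-1},x_k)$, the last of these being taken closed. We call $S$ *monotone* if there is a $\rho>0$ such that $S(x,z(x),c(x))$ is nondecreasing along every $C^1$ solution of

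$$\phi(x,z,z')=0,\qquad c'=f(x,z,z')$$

on a subinterval, with $|z|,|z'|,|c|<\rho$. This is the Hamilton–Jacobi inequality in integrated form. A field over $[a,b]$ yields the monotone function $\kappa c-W$.

We say that a multiplier satisfies *Jacobi's condition* if $\int_a^b2\omega\,dx\ge0$ for all $\eta\in H$ with $\Phi=0$ and $\eta(a)=\eta(b)=0$.

**THEOREM II.** *Let $f$, $\phi$ and $E$ be analytic, and let $E$ have a multiplier with $\lambda^0=1$. Suppose that no nonzero multiplier satisfies Jacobi's condition. Then every monotone function with $S(x,0,0)\equiv0$ vanishes to infinite order in $(z,c)$ at each point $(x,0,0)$. For functions with $S_c\ge0$, it is enough that Jacobi's condition fail for the nonzero multipliers having $\lambda^0\ge0$.*

Under these hypotheses an analytic monotone function is either constant near $E$ or has $S(b,0,0)>S(a,0,0)$. In neither case does the inequality $S(b,0,J)\ge S(a,0,0)$ exclude small negative values of $J$. So no finite family of such functions can establish the minimum for fixed ends.

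**THEOREM III.** *For every positive integer $K$ there is an analytic problem with $n=5$, $m=2$ and fixed ends, and an extremal $E$ with order of abnormality $2$, for which* (M) *and the hypotheses of Theorem II hold, and for which every chain has more than $K$ sections.*

**4. The formula of Weierstrass.** For any field, and any element $(x,z,r)$ with $\phi=0$, we have

$$\kappa f-W_x-W_z\cdot r=\mathcal E\equiv F(x,z,r,l)-F(x,z,P,l)-(r-P)\cdot F_r(x,z,P,l).$$

Both $r$ and $P$ satisfy $\phi=0$, so $\phi_r(x,0,0)(r-P)=o(|r-P|)$ as $(z,r)\to0$. The Clebsch condition therefore gives $\mathcal E\ge c_0|r-P|^2$ for small $(z,r)$, with $c_0>0$.

Suppose that a chain exists. Let $z(x)$ satisfy (2.1) and the first of the conditions (2.2), with $|z|$, $|z'|$ and $|\alpha_1|$ small. At each point of this curve $W_k$ equals one of the $W_k^{gh}$. We let $P$ and $\mathcal E$ refer to the first such field in a fixed ordering. Two absolutely continuous functions have the same derivative almost everywhere on the set where they are equal. Hence $dW_k/dx=\kappa f-\mathcal E$ almost everywhere along the curve, and

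$$\begin{aligned}\kappa J-W_N(b,z(b))={}&\bigl[\kappa\theta(\alpha_1)-W_1(a,z(a))\bigr]\\&+\sum_{k=1}^{N-1}(W_k-W_{k+1})(x_k,z(x_k))+\int_a^b\mathcal E\,dx.\end{aligned}\tag{4.1}$$

The right side is at least $\epsilon|\alpha_1|^2+c_0\int|z'-P|^2dx$. Since $|P|\le C|z|$ in each of the finitely many fields, Gronwall's inequality gives

$$\kappa J-W_N(b,z(b))\ge c_1\|z\|^2\qquad(c_1>0).\tag{4.2}$$

By (3.3), $\kappa J\ge c_1\|z\|^2$ for all admissible curves with $z,z',\alpha_1,\alpha_2$ small. Thus $E$ gives a proper weak minimum, and if $\kappa=0$ it is isolated.

We now deduce (M). Let $\eta$ be an admissible variation of class $C^1$, so that $\eta'=\psi_z\eta+\psi_vv$ with $v$ continuous. Let $z_t$ solve

$$z'=\psi(x,z,tv),\qquad z(a)=T^1(tu_1).$$

Then $z_t=t\eta+O(t^2)$ in the $C^1$ norm, and $d_t\equiv z_t(b)-T^2(tu_2)=O(t^2)$. For each $\lambda\in\Lambda$ we have $\kappa f=F=(p\cdot z_t)'+t^2\omega(x,\eta,\eta')+o(t^2)$ along $z_t$. With transversality this yields

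$$\kappa J-p(b)\cdot d_t=\tfrac12t^2J_2(\eta,\lambda)+o(t^2).$$

An increment of $W_N$ is at least the smallest of the increments of the $W_N^{gh}$. So by (3.3),

$$W_N(b,z_t(b))\ge\min p(b)\cdot d_t+o(t^2),$$

where the minimum is over the multipliers to which the fields of the last section belong. Substitution in (4.2) gives

$$\max J_2(\eta,\lambda)\ge2c_1\|\eta\|^2,$$

the maximum being over the same finite set.

Admissible variations of class $C^1$ are dense among all admissible variations, because continuous functions $v$ are dense in $L^2$ and the end conditions are finite in number. The last inequality therefore holds for every admissible variation, and (M) follows.

In §§5–8 we assume (M) and construct a chain.

**5. Two lemmas on the second variation.** Consider a form

$$B^1[\eta(a)]+B^2[\eta(b)]+\int_a^b\Omega(x,\eta,\eta')\,dx\tag{5.1}$$

on $H$, where $\Omega$ is quadratic in $(\eta,\eta')$ with continuous coefficients. We call it *elliptic* if $\Omega(x,0,r)>0$ for $r\ne0$. Weak convergence in $H$ implies uniform convergence, so elliptic forms have two familiar properties. They are weakly lower semicontinuous. Moreover, a sequence which tends weakly to $0$, and on which the form has upper limit at most $0$, tends to $0$ in norm.

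The first lemma removes the side conditions. Its proof uses McShane's compactness argument and the penalty term of his Lemma 4.

**LEMMA 1.** *There are $\lambda_1,\dots,\lambda_\nu\in\Lambda$ and elliptic forms $\mathcal J_1,\dots,\mathcal J_\nu$ of type* (5.1) *such that*

$$\Omega_i=2\omega_i\ \text{ when }\Phi=0,\qquad B_i^s[dT^su]=b_i^s[u],$$

*and $\max_i\mathcal J_i(\eta)>0$ for every $\eta\ne0$ in $H$. Here $\omega_i$ and $b_i^s$ are formed with $\lambda_i$.*

*Proof.* Let $\lambda_1,\lambda_2,\dots$ be dense in $\Lambda$, and let $L_s$ be a left inverse of $dT^s$. Define $\mathcal J_i^D$ by

$$\Omega_i=2\omega_i+D|\Phi|^2,\qquad B_i^s[y]=b_i^s[L_sy]+D|y-dT^sL_sy|^2 .$$

This form is nondecreasing in $D$, and by the Clebsch condition it is elliptic for large $D$. Choose $D_\nu\ge\nu$ so that the first $\nu$ forms are elliptic.

If the lemma is false, then for each $\nu$ there is an $\eta_\nu$ of norm $1$ with $\mathcal J_i^{D_\nu}(\eta_\nu)\le0$ for $i\le\nu$. Pass to a subsequence with weak limit $\eta$. Semicontinuity gives $\mathcal J_i^D(\eta)\le0$ for each $i$ and all large $D$. Letting $D\to\infty$, we see that $\eta$ is an admissible variation and that $J_2(\eta,\lambda_i)\le0$ for all $i$. By density and (M), $\eta=0$. Ellipticity of $\mathcal J_1^D$ for a fixed large $D$ now gives $\|\eta_\nu\|\to0$, a contradiction. ∎

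A quadratic form in $\eta(x_k)$ cannot distinguish $\eta(x_k)$ from $-\eta(x_k)$. The next lemma shows that for fine subdivisions this loss of information does no harm.

**LEMMA 2.** *There is a $\delta>0$ such that every subdivision whose sections are shorter than $\delta$ has the following properties.*

(a) *Among functions on $I_k$ with end values $y,\bar y$, the integral $\int_{I_k}\Omega_i\,dx$ attains a minimum $G_{ik}(y,\bar y)$, which is a quadratic form in $(y,\bar y)$.*

(b) *If $\eta_1,\dots,\eta_\nu\in H$ and $\eta_i(x_k)=\pm\eta_1(x_k)$ for all $i,k$, the signs being arbitrary, then*

$$\max_i\mathcal J_i(\eta_i)\ge\delta\sum_i\|\eta_i\|^2 .$$

*Proof.* On short intervals $\int\Omega_i\,dx$ dominates a positive multiple of $\int|\eta'|^2dx$ when $\eta$ vanishes at the ends. So the minimizing function exists, is unique, and depends linearly on $(y,\bar y)$. This proves (a).

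Suppose that (b) fails for $\delta=1/h$, for all large $h$. We obtain functions $\eta_{i,h}$ with $\sum_i\|\eta_{i,h}\|^2=1$ and $\mathcal J_i(\eta_{i,h})<1/h$. Along a subsequence they converge weakly and uniformly to functions $\eta_i$, and $\mathcal J_i(\eta_i)\le0$.

The points of division become dense, so $\eta_i(x)=\pm\eta_1(x)$ for every $x$. On the set where $\eta_i=\eta_1$ the derivatives are equal almost everywhere, and on the set where $\eta_i=-\eta_1$ they are opposite almost everywhere. The integrand and the two end terms of (5.1) are each even, so

$$\mathcal J_i(\eta_1)=\mathcal J_i(\eta_i)\le0\qquad(i=1,\dots,\nu).$$

By Lemma 1, $\eta_1=0$, and hence every $\eta_i=0$. Ellipticity gives $\|\eta_{i,h}\|\to0$ for each $i$, a contradiction. ∎

We fix such a subdivision, and put

$$\gamma_{ik}(y,\bar y)=\min\{G_{ik}(y,\bar y),\,G_{ik}(y,-\bar y)\}.$$

**6. A separation lemma.** A *state* is a point $\sigma=(y,s)$ of $\mathbb R^n\times\mathbb R^\nu$. We write $|\sigma|=|y|^2+|s|$, and for $t\ge0$ we define the *dilation* $t\circ\sigma=(ty,t^2s)$. For a given section $I_k$ the notation $\sigma\to\bar\sigma$ means that

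$$\bar s_i-s_i\ge\gamma_{ik}(y,\bar y)\qquad(i=1,\dots,\nu).$$

A *pair* for $I_k$ consists of two functions

$$\ell(y,s)=\mu\cdot s-Q[y],\qquad\bar\ell(y,s)=\mu\cdot s-\bar Q[y],$$

with the same coefficients $\mu_i\ge0$, such that

$$\bar Q[\bar y]-Q[y]\le\sum_i\mu_iG_{ik}(y,\bar y)\qquad\text{for all }y,\bar y.\tag{6.1}$$

The pairs form a convex cone. A pair is *strict* if $\sum\mu_i=1$ and (6.1) is a strict inequality for $(y,\bar y)\ne0$.

**LEMMA 3.** *Let $\sigma,\bar\sigma$ be states such that $t\circ\sigma\to\bar t\circ\bar\sigma$ holds only for $t=\bar t=0$. Then there is a strict pair with $\ell(\sigma)>0>\bar\ell(\bar\sigma)$.*

*Proof.* We first show that for fixed $y,\bar y,i$,

$$\sup\{\bar Q[\bar y]-Q[y]\}\ge\gamma_{ik}(y,\bar y),\tag{6.2}$$

where the supremum is over the pairs whose $\mu$ is the $i$th unit vector. Write

$$G_{ik}(\tau y,\bar\tau\bar y)=A\tau^2+2B\tau\bar\tau+C\bar\tau^2\ge(A-|B|)\tau^2+(C-|B|)\bar\tau^2 .$$

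Choose forms with $Q_0[y]=|B|-A$ and $\bar Q_0[\bar y]=C-|B|$. This is possible also when $y$ or $\bar y$ is zero, since the prescribed value is then zero. These forms satisfy (6.1) on the subspace $\mathbb Ry\times\mathbb R\bar y$. Given $e>0$, the forms

$$Q=Q_0+e|\cdot|^2+D\operatorname{dist}(\cdot,\mathbb Ry)^2,\qquad\bar Q=\bar Q_0-e|\cdot|^2-D\operatorname{dist}(\cdot,\mathbb R\bar y)^2$$

satisfy it strictly on that subspace. They therefore satisfy it everywhere if $D$ is large. Since $A+C-2|B|=\gamma_{ik}(y,\bar y)$, we obtain (6.2) on letting $e\to0$.

Now the points $(\ell(\sigma),-\bar\ell(\bar\sigma))$, for all pairs, form a convex cone in the plane. Suppose that it misses the open positive quadrant. By separation there are $t,\bar t\ge0$, not both zero, such that every pair satisfies

$$\ell(t\circ\sigma)=t^2\ell(\sigma)\le\bar t^{\,2}\bar\ell(\bar\sigma)=\bar\ell(\bar t\circ\bar\sigma).$$

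By (6.2) this implies $t\circ\sigma\to\bar t\circ\bar\sigma$, contrary to hypothesis.

Hence some pair has the required signs. Strict pairs exist, as we see by taking $Q=-\bar Q=D|\cdot|^2$ with $D$ large. We add a small multiple of one of them to the pair just found, and divide by $\sum\mu_i$. ∎

**7. Construction of a field.** We next show that every strict pair gives rise to a Mayer field. The construction is the classical one by characteristics.

**LEMMA 4.** *Let $(\mu,Q,\bar Q)$ be a strict pair for $I_k$, and put $\lambda=\sum\mu_i\lambda_i$ and $p=\sum\mu_ip_i$. There is a field over $I_k$ belonging to $\lambda$ such that, for small $z$,*

$$W(x_{k-1},z)=p(x_{k-1})\cdot z+\tfrac12Q[z],\qquad W(x_k,z)\ge p(x_k)\cdot z+\tfrac12\bar Q[z].\tag{7.1}$$

*Proof.* Since $\Lambda$ is convex, $\lambda\in\Lambda$. By the rank and Clebsch conditions the equations

$$\pi=F_r(x,z,r,l),\qquad\phi(x,z,r)=0,\qquad l^0=\kappa$$

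determine $r$ and $l$ as functions of $(x,z,\pi)$ near $(x,0,p(x))$. These functions and their first derivatives in $(z,\pi)$ are continuous. The function $\mathcal H=\pi\cdot r-\kappa f$ has $\mathcal H_\pi=r$ and $\mathcal H_z=-F_z$. Let $z(x,\xi),\pi(x,\xi)$ solve

$$z'=\mathcal H_\pi,\qquad\pi'=-\mathcal H_z,\qquad z(x_{k-1})=\xi,\qquad\pi(x_{k-1})=p(x_{k-1})+Q\xi .$$

For $\xi=0$ the solution is $(0,p)$. Let $(\eta,\zeta)$ be the derivative of the solution at $0$ in a direction $\xi\ne0$. Differentiation of the equations gives $\Phi(x,\eta,\eta')=0$ and $(\eta\cdot\zeta)'=2\omega(x,\eta,\eta')$. Therefore

$$\eta(x)\cdot\zeta(x)=Q[\xi]+\sum_i\mu_i\int_{x_{k-1}}^x\Omega_i\,dx.\tag{7.2}$$

Suppose that $\eta$ vanished at some $x\in I_k$. Continuing it by zero beyond $x$, we should obtain $0\ge Q[\xi]+\sum\mu_iG_{ik}(\xi,0)$, which contradicts strictness. So $z_\xi(x,0)$ is nonsingular throughout $I_k$, and the extremals with small $\xi$ simply cover a neighborhood of this part of $E$. Define

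$$W(x,z(x,\xi))=p(x_{k-1})\cdot\xi+\tfrac12Q[\xi]+\int_{x_{k-1}}^x\kappa f\,dx,$$

the integral being taken along the extremal. The identity $\partial(\kappa f)/\partial\xi=(\pi\cdot z_\xi)'$ gives $W_z=\pi$ and then $W_x=-\mathcal H$. Thus $W$, with the slopes and multipliers of these extremals, is a field belonging to $\lambda$.

Finally, (7.2) and strictness give

$$W_{zz}(x_k,0)[\eta(x_k)]=\eta(x_k)\cdot\zeta(x_k)\ge Q[\xi]+\sum_i\mu_iG_{ik}(\xi,\eta(x_k))>\bar Q[\eta(x_k)].$$

Since $\eta(x_k)$ ranges over all nonzero vectors, (7.1) follows by Taylor's theorem. ∎

**8. Construction of the chain.** Let $B^s[y]$ denote the vector with components $B_i^s[y]$. Define sets of states by

$$A_0=\{(y,s):s=B^1[y]\},\qquad Z_N=\{(y,s):s_i+B_i^2[y]\le0\text{ for all }i\},$$

$$Z_{k-1}=\{\sigma:\sigma\to\bar\sigma\text{ on }I_k\text{ for some }\bar\sigma\in Z_k\}.$$

All these sets contain $0$ and are invariant under dilations.

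Consider a sequence $\sigma_k\to\sigma_{k+1}\to\dots\to\sigma_N\in Z_N$, with $\sigma_j=(y_j,s^j)$. For each $i$ we join minimizing functions from Lemma 2(a), multiplied by suitable signs. This produces a function $\eta_i$ on $[x_k,b]$ with

$$\eta_i(x_k)=y_k,\qquad\eta_i(x_j)=\pm y_j,\qquad\int_{I_j}\Omega_i\,dx=\gamma_{ij}(y_{j-1},y_j)\quad(j>k).$$

Extend it to $[a,x_k]$ as the constant $y_k$. Adding the inequalities which define the sequence, we find

$$\mathcal J_i(\eta_i)\le B_i^1[y_k]+\int_a^{x_k}\Omega_i(x,y_k,0)\,dx-s_i^k.\tag{8.1}$$

Lemma 2(b) now shows that $|y_j|^2\le C|\sigma_k|$ for $j\ge k$. The defining inequalities then bound $s^j$ from both sides, so that $|\sigma_j|\le C'|\sigma_k|$. We draw three conclusions.

(i) Each $Z_k$ is closed.

(ii) If $0\to\bar\sigma$ on $I_k$ and $\bar\sigma\in Z_k$, then $\bar\sigma=0$.

(iii) $A_0\cap Z_0=\{0\}$. Indeed, for $\sigma_0$ in this intersection the right side of (8.1) vanishes, so $y_0=0$.

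We proceed by induction on $k$. Suppose that $A_{k-1}$ is closed, is invariant under dilations, contains a nonzero state, and meets $Z_{k-1}$ only at $0$. Let $\sigma\in A_{k-1}$ and $\bar\sigma\in Z_k$ be nonzero. If $t\circ\sigma\to\bar t\circ\bar\sigma$, then $t\circ\sigma\in Z_{k-1}$. Hence $t=0$, and (ii) gives $\bar t=0$. Lemma 3 therefore provides a strict pair with $\ell(\sigma)>0>\bar\ell(\bar\sigma)$.

The parts of $A_{k-1}$ and $Z_k$ on which $|\sigma|=1$ are compact, and the latter is not empty because $Z_k$ contains every $(0,s)$ with $s\le0$. Fix $\sigma$ in the first part. We can choose finitely many strict pairs such that $\min\ell(\sigma)>0$, while $\min\bar\ell<0$ on the whole of the second part. The inequality $\min\ell>0$ persists near $\sigma$, and finitely many such neighborhoods cover the first part. We thus obtain strict pairs $(\ell^{gh},\bar\ell^{gh})$ for which the functions

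$$U_k=\max_g\min_h\ell^{gh},\qquad\bar U_k=\max_g\min_h\bar\ell^{gh}$$

satisfy, by homogeneity and for some $e>0$,

$$U_k(\sigma)\ge e|\sigma|\ \text{ on }A_{k-1},\qquad\bar U_k(\sigma)\le-e|\sigma|\ \text{ on }Z_k.\tag{8.2}$$

Put $A_k=\{\bar U_k\ge0\}$. This set contains $(0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and it has the other properties needed to continue the induction. We may use the same $e$ for all $k$.

Since $\sum\mu_i=1$, each of the functions $U_k,\bar U_k$ increases by $t$ when $s$ is replaced by $s+t\mathbf 1$. Thus for every state $(y,s)$ the state $(y,\,s-\bar U_k(y,s)\mathbf 1)$ lies in $A_k$. Applying (8.2) to it gives

$$U_{k+1}(y,s)\ge\bar U_k(y,s)+e|y|^2\qquad(0<k<N).\tag{8.3}$$

Let $W_k^{gh}$ be the field which Lemma 4 assigns to $(\ell^{gh},\bar\ell^{gh})$, and put $W_k=\min_g\max_hW_k^{gh}$. Let $s(x,z)$ be the vector with components $-2p_i(x)\cdot z$. By (7.1), for small $z$,

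$$-2W_k(x_{k-1},z)=U_k(z,s(x_{k-1},z)),\qquad-2W_k(x_k,z)\le\bar U_k(z,s(x_k,z)).$$

Together with (8.3) this proves (3.2).

For $z=T^1(\alpha_1)$, transversality and Lemma 1 give

$$s(a,z)+2\kappa\theta(\alpha_1)\mathbf 1=B^1[z]+o(|\alpha_1|^2).$$

The function $U_1$ is Lipschitzian in $s$, uniformly in $y$. So by (8.2),

$$2\kappa\theta(\alpha_1)-2W_1(a,z)\ge e|z|^2+o(|\alpha_1|^2).$$

Similarly, for $z=T^2(\alpha_2)$ we have $s(b,z)=-B^2[z]+o(|\alpha_2|^2)$, and therefore

$$2W_N(b,z)\ge e|z|^2+o(|\alpha_2|^2).$$

Since $dT^1$ and $dT^2$ are injective, (3.1) and (3.3) follow. This completes the proof of Theorem I.

**9. Smooth monotone functions.** We turn to Theorem II. Let $S$ be monotone, with $S(x,0,0)\equiv0$, and suppose that it does not vanish to infinite order at every point $(x,0,0)$. We shall produce a nonzero multiplier satisfying Jacobi's condition. The first step is the weighted approximation customary in control theory⁽⁹⁾.

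Consider the analytic system $z'=\psi(x,z,v)$, $c'=f(x,z,\psi)$. Let $\Psi(x)$ be the fundamental matrix of its linearization in $(z,c)$ along $E$, with $\Psi(a)$ the identity, and put $(z,c)=\Psi(x)X$. Then

$$X'=\Gamma(x)v+O(|X|^2+|v|^2).$$

The unit vector $\mathbf e$ of the $c$-axis is fixed by $\Psi(x)$. Let $V$ be the span of the ranges of the matrices $\Gamma(x)$. By analyticity, the values of $x$ in any subinterval suffice to span $V$.

The multipliers correspond one-to-one to the linear functions $L$ that vanish on $V$. To see this, write $L(X)=\lambda^0c-p(x)\cdot z$. Its derivative along solutions is $\lambda^0f-p\cdot r-p'\cdot z$. The function $L$ vanishes on $V$ exactly when this expression is stationary at $(z,r)=0$ on the manifold $\phi=0$, for every $x$. By Lagrange's rule, this means that there are $\lambda^\beta(x)$ with $F_r=p$ and $F_z=p'$. The expression then equals $\omega(x,z,r)$ on that manifold, apart from terms of third order. Conversely, for any multiplier the derivative of $\lambda^0c-p\cdot z$ has no terms of first order, so this function has constant coefficients in the coordinates $X$ and vanishes on $V$.

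We have $\lambda^0=L(\mathbf e)$, so by hypothesis $\mathbf e\notin V$. Write $X=(\xi,w)$, with $\xi\in V$ and $w$ in a complement of $V$ that contains $\mathbf e$. If we replace $(\xi,w,v)$ by $(t\xi,t^2w,tv)$ and let $t\to0$, the system tends to

$$\xi'=\Gamma(x)v,\qquad w'=\Theta(x,\xi,v),\tag{9.1}$$

where $\Theta$ is quadratic in $(\xi,v)$ and analytic in $x$.

A *loop* on $[x',x'']$ is a continuous $v$ for which $\xi(x)=\int_{x'}^x\Gamma v\,dx$ vanishes at $x''$. For a loop we put $q(v)=\int_{x'}^{x''}\Theta\,dx$. Then $L(q(v))=\int\omega(x,\eta,\eta')\,dx$, where $\eta$ is the $z$-component of $\Psi\xi$. Every $C^1$ solution of $\Phi=0$ that vanishes at $a$ and $b$ comes from a loop, because its $\xi(b)$ lies both in $V$ and on the $c$-axis. By density, it is therefore enough to find a linear function $L\ne0$ of $w$ such that

$$L(q(v))\ge0\qquad\text{for all loops on }[a,b].\tag{9.2}$$

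Give $\xi$ the weight $1$ and $w$ the weight $2$. Let $d\ge1$ be the least weight that occurs, for any $x$, in the Taylor series of $S(x,\cdot)$. Let $S^0(x,\xi,w)$ be the sum of the terms of weight $d$. It is the limit of $t^{-d}S(x,t\xi,t^2w)$ as $t\to0+$, so it is nondecreasing along all solutions of (9.1). Put $R(x,w)=S^0(x,0,w)$. Then

$$R(x'',w+q(v))\ge R(x',w)\qquad\text{for every loop on }[x',x''].\tag{9.3}$$

Taking $v=0$, we see that $R$ is nondecreasing in $x$.

Any point $(x,\xi,w)$ with $a<x<b$ can be reached by (9.1) from a point with $\xi=0$, and can be joined to a later point with $\xi=0$. If $R$ vanished identically, then $S^0$ would also. Hence $d$ is even, and $R$ is a homogeneous polynomial in $w$ of degree $d/2$ which is not identically zero.

*Case I: the degree of $R$ is odd.* The difference $R(x'',w)-R(x',w)$ is odd in $w$ and nonnegative, so $R$ is independent of $x$. Choose a $w$ at which the differential $L$ of $R$ is not zero. Replacing $v$ by $tv$ in (9.3) and letting $t\to0$ gives (9.2). If $S_c\ge0$, then $R$ is nondecreasing in the direction $\mathbf e$, and so $\lambda^0\ge0$.

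*Case II: the degree of $R$ is even.* Let $Y(x)$ be the space of vectors $u$ such that $u\cdot R_w(x,w)=0$ for all $w$. Choose an open interval $I$ on which $R$ is smooth, $R(x,\cdot)\ne0$, and $Y(x)$ has constant dimension. On $I$ the space $Y(x)$ is a proper subspace and has a smooth basis.

Let $u(x)$ be a member of this basis. Then $R(x,w+\tau u(x))=R(x,w)$ for all real $\tau$. Differentiation in $x$ gives

$$R_x(x,w+\tau u)+\tau\,u'\cdot R_w(x,w)=R_x(x,w).$$

The first term is nonnegative for all $\tau$, which forces $u'\cdot R_w=0$. Thus $u'\in Y(x)$, and $Y(x)$ is a fixed space $Y$ throughout $I$.

Fix $x_*\in I$. We assert that $q(v)\in Y$ for all loops on intervals contained in some neighborhood of $x_*$. Otherwise there are loops on intervals shrinking to $x_*$ with $q(v)\notin Y$. Multiplying them by constants and passing to a subsequence, we may suppose that the components of $q(v)$ orthogonal to $Y$ tend to a unit vector $u$. Since $R$ is invariant under translations by $Y$, (9.3) gives

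$$R(x_*,w+\tau u)\ge R(x_*,w)\qquad(\tau\ge0).$$

So the odd polynomial $u\cdot R_w(x_*,\cdot)$ is nonnegative, and hence zero. This puts $u$ in $Y$, which is impossible.

It follows that some $L\ne0$ annihilates $q(v)$ for all loops within a certain open interval. Let $[a_t,b_t]$, $0\le t\le1$, move linearly from a closed subinterval of that interval to $[a,b]$. Refer all these intervals linearly to $[0,1]$, and let $\Gamma_t$ be the resulting matrix function, regarded as mapping into $V$. Given a loop $v$ on $[a,b]$, put

$$v_t=v-\Gamma_t^{\mathsf T}\Bigl(\int_0^1\Gamma_t\Gamma_t^{\mathsf T}\Bigr)^{-1}\int_0^1\Gamma_tv .$$

The inverse exists because every subinterval spans $V$. The function $v_t$ is a loop on $[a_t,b_t]$, and $v_1=v$. Now $L(q(v_t))$ is analytic in $t$ and vanishes for small $t$. Hence $L(q(v))=0$. Both $L$ and $-L$ satisfy (9.2), and one of them has $\lambda^0\ge0$. Theorem II is proved.

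> ⁽⁹⁾ See H. Hermes, *Nilpotent and high-order approximations of vector field systems*, SIAM Review, vol. 33 (1991), pp. 238–264.

**10. An example.** We prove Theorem III. As in McShane's own example, the abnormality comes from the square of a complex variable.

Take the interval $[0,K\pi]$ and put $\Delta_j=[(j-1)\pi,j\pi]$. Let $e_1,\dots,e_K$ be distinct complex numbers of modulus $1$, none equal to $1$. Choose a real polynomial $A$ and a complex polynomial $C$ with

$$\int_{\Delta_j}A(x)\,|\sin x|\sin(x/K)\,dx=1,\qquad\int_{\Delta_j}C(x)\sin^2x\,dx=e_j\qquad(j=1,\dots,K).$$

This is possible because in each case the $K$ functionals are linearly independent on the polynomials.

The dependent variables are a real $y$ and complex $\zeta,w$, all required to vanish at both ends. The differential equation is

$$w'=\frac2{K\pi}\zeta^2+2Ay\zeta-Cy^2,\tag{10.1}$$

so that $n=5$ and $m=2$. The integrand is

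$$\begin{aligned}f={}&\frac2\pi(1-\delta)y'^2-\frac2{K\pi}|\zeta|^2-2Ay\operatorname{Re}\zeta\\&+D\Bigl\{(y'\sin x-y\cos x)^2+|\zeta'|^2-K^{-2}|\zeta|^2\Bigr\},\end{aligned}$$

where $0<\delta<1$ and $D\ge1$ are to be chosen. The curve $E$ is $y=\zeta=w=0$.

Let $\mathcal G(y,\zeta)$ be the integral of the right side of (10.1). The multipliers consist of $\lambda^0$ and an arbitrary complex constant $\lambda$, so the order of abnormality is $2$. They are regular exactly when $\lambda^0>0$. The admissible variations are the triples $(y,\zeta,0)$ vanishing at the ends, and with a suitable convention of sign,

$$J_2=2\lambda^0J(y,\zeta)+2\operatorname{Re}\bigl(\bar\lambda\,\mathcal G(y,\zeta)\bigr).$$

To verify (M), it is thus enough to show that $J>0$ whenever $\mathcal G=0$ and $(y,\zeta)\ne0$.

The integral of the expression in braces is nonnegative, by Wirtinger's inequality. It vanishes exactly when

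$$y=t_j|\sin x|\ \text{ on }\Delta_j,\qquad\zeta=u\sin(x/K),\tag{10.2}$$

with real $t_j$ and complex $u$. For these functions, with $\tau=\sum t_j$, we have

$$\mathcal G=(u+\tau)^2-\tau^2-\sum e_jt_j^2,\qquad J=\tau^2+(1-\delta)\sum t_j^2-|u+\tau|^2 .$$

If $\mathcal G=0$, it follows that

$$J=\tau^2+\sum t_j^2-\Bigl|\tau^2+\sum e_jt_j^2\Bigr|-\delta\sum t_j^2 .$$

Unless all the $t_j$ vanish, at least two of the numbers $\tau,t_1,\dots,t_K$ are nonzero, and the triangle inequality is then strict. By compactness and homogeneity we can fix $\delta$ so small that $J>0$ in all these cases. If all the $t_j$ vanish, $\mathcal G=0$ forces $u=0$.

We claim that (M) holds for large $D$. Otherwise there are variations of norm $1$ with $\mathcal G=0$ and $J\le0$, for a sequence of values $D\to\infty$. A weak limit has $\mathcal G=0$. As in Lemma 1, it has $J\le0$ for every $D\ge1$. It is therefore of the form (10.2), and so is zero. Ellipticity of $J$ in $(y,\zeta)$ for $D=1$ then contradicts the normalization. We fix such a $D$.

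No nonzero multiplier satisfies Jacobi's condition. If $\lambda^0\ge0$, take $y=0$ in (10.2). Then $J_2=-2\lambda^0|u|^2+2\operatorname{Re}(\bar\lambda u^2)$, which is negative for a suitable $u$. If $\lambda^0<0$, take $\zeta=0$ and let $y$ oscillate rapidly. Thus the hypotheses of Theorem II hold.

It remains to show that every chain has a point of division interior to each $\Delta_j$. Suppose instead that $\Delta_j\subset I_k$. Let $d$ be the vector with components $y=0$, $\zeta=0$, $w=-e_j$.

On $\Delta_j$ consider the solution of (10.1) with $y=t|\sin x|$ and $\zeta=0$ that starts at $z=0$. It ends at $t^2d$, and its integral of $f$ is $(1-\delta)t^2$. Since $\mathcal E\ge0$, every field over $I_k$ satisfies $W(j\pi,t^2d)\le(1-\delta)t^2$ for small $t$. Hence $W_z(j\pi,0)\cdot d\le1-\delta$ for each such field. An increment of $W_k$ is at most the largest of the increments of its fields, so

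$$W_k(j\pi,z+t^2d)-W_k(j\pi,z)\le(1-\delta)t^2+o(t^2)\qquad\text{when }z=O(t).\tag{10.3}$$

Now take $y=0$ and $\zeta=u\sin(x/K)$, with $u^2=e_jt^2$. Let $w$ start at $0$ and obey (10.1), except for a jump of $-e_jt^2$ at $x=j\pi$, which we regard as occurring in the section $I_k$. This discontinuous curve ends at $z=0$, and its integral of $f$ is $-t^2$. Formula (4.1) applies to it if the jump (10.3) is added to the left side. The right side is nonnegative, so

$$0\le-t^2+(1-\delta)t^2+o(t^2),$$

which is false for small $t$. The chain therefore has at least $K$ interior points of division, and Theorem III is proved.

In these examples three multipliers suffice for (M). Indeed, the finitely many constants $\lambda$ given by Lemma 1 lie in a triangle, and $J_2$ is affine in $\lambda$. So the number of sections is not controlled by the number of multipliers either.

**11. Extension to strong minima.** We say that a multiplier satisfies the *strengthened Weierstrass condition* if there is a $\rho>0$ such that

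$$F(x,z,r,l)-F(x,z,P,l)-(r-P)\cdot F_r(x,z,P,l)>0$$

whenever $l^0=\lambda^0$, the quantities $|z|$, $|P|$, $|l-\lambda(x)|$ are less than $\rho$, and $r\ne P$ both satisfy $\phi=0$ at $(x,z)$. The expression is linear in $l$, so the regular multipliers with this property are closed under positive linear combinations.

Suppose that (M) holds with multipliers of this class, and define $\kappa$ and $\Lambda$ by means of this class alone. The construction of §§5–8 applies without change. In the resulting fields $\mathcal E>0$ for small $|z|$ and *all* $r\ne P$ satisfying $\phi=0$.

Formula (4.1) then holds for every admissible curve on which $f$ is summable and for which $|z|$, $|\alpha_1|$, $|\alpha_2|$ are small, with no restriction on $z'$. It gives $\kappa J\ge0$. Equality requires $\alpha_1=\alpha_2=0$ and $z'=P$ almost everywhere, and hence $z\equiv0$. Thus $E$ gives a proper strong minimum.

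This is McShane's Conjecture (S) for fixed limits, with variations in $H$. It was first established by Hestenes, by the indirect method⁽⁴⁾. The chain supplies a proof by the formula of Weierstrass.
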